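# Randomized box-constrained convex quadratic minimization with o(√n) Newton systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized method is given for minimizing a convex quadratic on a bounded box in $\mathbb R^n$. After one gradient evaluation, it uses the Hessian only through Newton systems, whose matrix is the Hessian plus a positive diagonal. Accuracy $\varepsilon$, relative to the range of the objective, is reached with an expected number $O(\sqrt n\,2^{-c\sqrt{\log n}}\log(2/\varepsilon))$ of these systems, where $c>0$ is an absolute constant. The same bound holds for reducing by a factor $\varepsilon$ the duality gap of a linear or convex quadratic program with $n$ sign constraints, given a well-centered strictly feasible primal-dual point. This improves the $\sqrt n$ bound of path-following methods by more than any power of $\log n$. Only Newton systems are counted. Arithmetic is exact, auxiliary convex programs built from earlier solutions are solved exactly, and no gain in running time is claimed.

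**Keywords:** Box-constrained minimization, linear programming, active-set strategies, Newton systems, randomized sketching, oracle complexity.

## 1 Introduction

We study the problem

$$\text{Minimize } f(z)=\tfrac12 z^TAz+c^Tz\quad\text{subject to}\quad z\in\Omega=\{z\in\mathbb R^n\mid \ell\le z\le u\},\tag{1}$$

where $A$ is symmetric positive semidefinite and the bounds $\ell<u$ are finite. A *Newton system* for (1) is a linear system with matrix $A+D$, where $D$ is a positive diagonal matrix. Interior-point methods solve such systems. The Newton step on a face of $\Omega$ is the limiting case in which the entries of $D$ tend to $0$ or $\infty$. We ask how many Newton systems suffice to solve (1).

Active-set methods try to keep this number low by changing many constraints after each solve. The method GENCAN of Birgin and Martínez [3] does so by extrapolation and spectral projected gradient steps. It solved nonconvex packing problems with up to $10^7$ variables in at most 26 iterations. Its theory is asymptotic, and the bounds recently proved for related methods in the nonconvex case grow linearly with $n$ [2].

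For bounds that are logarithmic in the accuracy and free of condition numbers, the reference is path following. It needs $O(\sqrt n)$ Newton systems to halve the duality gap, for linear programming [14] and for convex quadratic programming [9, 13]. For linear programs, Lee and Sidford [10] replace $n$ by the rank of the constraint matrix, up to logarithmic factors. Smaller exponents are known for special structures, such as unit-capacity flows [12] and M-matrices [20]. Other work lowers the cost of each iteration [4, 5]. Todd and Ye [19] prove a lower bound of order $n^{1/3}$ for a class of interior-point methods. To our knowledge, no $o(\sqrt n)$ bound was known for (1) or for general linear programs.

We prove that an expected number

$$O\big(\mathcal N(n)\log(2/\varepsilon)\big),\qquad \mathcal N(n)=\sqrt n\;2^{-\sqrt{\log_2 n}/250},\tag{2}$$

of Newton systems gives $z\in\Omega$ with $f(z)-\min_\Omega f\le\varepsilon(\max_\Omega f-\min_\Omega f)$. The bound extends to the duality gap of linear and convex quadratic programs in standard form, started from a well-centered strictly feasible point. This is an oracle bound, analogous to bounds on matrix-vector products [7]. The method never sees the entries of $A$. Its computations with the answers it has received are exact and are not counted.

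A face-by-face method is slow when one change in the working set triggers a second, the second triggers a third, and so on. We show that if the effect of a change is spread over many variables, one solve already makes large progress. Otherwise the chain is determined by a few entries of the powers of a certain matrix. Random sketches estimate those entries, so the chain can be predicted and then carried out with one solve. The difficulty is that the matrix changes with the face, and a fresh sketch costs far more than the prediction saves. We overcome this with a hierarchy of sketches of different ages, in which small recent sketches correct large old ones.

Several ingredients come from earlier work:

- The predicted iteration is a damped Peaceman–Rachford iteration [11].
- Cuts from inexact proximal steps are used in [18], and minimization of an entropy subject to cuts in [1].
- Lazy updating of scalings goes back to [8].
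- Products are sketched as in [16]. Sketches detect large coordinate changes of interior-point iterates in [4].
- Identity (3) below is a variational formula of Schwinger type, which squares errors as the Newton–Schulz iteration does [17].
- Random rounding that makes a computation independent of its estimation errors is due to Saks and Zhou [15].

Section 2 describes the hierarchy of sketches. The optimization algorithm is defined in Section 3, and its Newton systems are counted in Section 4. The main results are deduced in Section 5. Section 6 contains final remarks.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Square roots, integer parts and inequalities between vectors are componentwise.

## 2 Tracking the powers of a changing matrix

Let $T_0,\dots,T_J$ be $N\times N$ matrices of norm at most 1. At time $t$ we may request products $T_tv$. If $t\ge1$, we are also given the difference $T_t-T_{t-1}$. We want to know, at every time, all entries of $T_t^j$ for $j<q$, using far fewer products than

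$$U=\sum_{t=1}^J\operatorname{rank}(T_t-T_{t-1}).$$

Let $q\ge256$ be a power of two, let $\zeta$ be a formal variable, and put

$$L=2\log_2q,\qquad R=q^{62},\qquad \rho_l=R^{2(L+1-l)},\qquad m_l=\rho_l/R,\qquad d_l=2^{\lceil l/2\rceil}.$$

**Algorithm 2.1: Tracking, at time $t$**

**Step 1.** *Renewal.* For $l=1,\dots,L$, renew level $l$ if $t=0$, or if the ranks of the differences received since its last renewal add up to more than $\rho_l$. To renew it, set $T_{(l)}\leftarrow T_t$, draw a new $N\times m_l$ matrix $\Gamma_l$ with independent centered Gaussian entries of variance $1/m_l$, and store $T_{(l)}^j\Gamma_l$ for $0\le j<q$.

**Step 2.** *Estimation.* For each pair of indices $(i,i')$, do the following.

**Step 2.1.** Set $V_L=\operatorname{span}\{e_i,e_{i'}\}$. For $l=L,\dots,1$, let $V_{l-1}$ be the sum of $V_l$ and the row and column spaces of $T_t-T_{(l)}$. Let $P_l$ be the orthogonal projector onto $V_l$.

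**Step 2.2.** Set $X_0=P_0$. For $l=1,\dots,L$, put

$$\Delta=\zeta\,(T_t-T_{(l)}),\qquad H=\sum_{j<q}\zeta^j\,T_{(l)}^j\Gamma_l\Gamma_l^T,$$

and let $X_l$ consist of the terms of degree less than $d_l$ of

$$P_l\big[(I+X_{l-1}\Delta)\,H\,(I+\Delta X_{l-1})-X_{l-1}\Delta X_{l-1}\big]P_l .$$

**Step 2.3.** Estimate entry $(i,i')$ of $T_t^j$ by the same entry of the coefficient of $\zeta^j$ in $X_L$.

**Remark.** The sketch of level $l$ is too small to describe $T_{(l)}$ on the subspace where the matrix has changed. It is only applied to a few vectors, which level $l-1$ supplies. Odd levels double the number of known powers, and even levels restore the accuracy.

**Theorem 2.1.** *Algorithm 2.1 requests at most $Lq\,(R^{2L}+U/R)$ products. If the sequence $T_0,\dots,T_J$ is fixed independently of the sketches, then all the estimates have error at most $q^{-27}$, with probability at least $1-2(J+1)N^2Lq^3e^{-q^2/2}$.*

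*Proof.* Level $l$ is renewed at most $1+U/\rho_l$ times, and each renewal costs at most $q\rho_l/R$ products. This gives the count.

Fix $t$, $i$ and $i'$. Put $\epsilon=q^{-27}$ and $G=\sum_{j\ge0}\zeta^jT_t^j$. Let $\epsilon_l$ be the largest norm of a coefficient of degree less than $d_l$ of $X_l-P_lGP_l$. The other coefficients have norm at most 1. We prove by induction that $\epsilon_l\le\epsilon$ for even $l$ and $\epsilon_l\le5q^2\epsilon$ for odd $l$. Clearly $\epsilon_0=0$.

Suppose first that $H$ is replaced by $G_l=\sum_{j\ge0}\zeta^jT_{(l)}^j$. We have $G=G_l+G_l\Delta G=G_l+G\Delta G_l$. Writing $X_{l-1}=G+E$ and expanding gives

$$(I+X_{l-1}\Delta)G_l(I+\Delta X_{l-1})-X_{l-1}\Delta X_{l-1}=G+E\,(\Delta G_l\Delta-\Delta)\,E.\tag{3}$$

Multiply by $P_l$ on both sides. Since $P_l=P_lP_{l-1}$ and $\Delta=P_{l-1}\Delta P_{l-1}$, we may then replace $E$ by $P_{l-1}EP_{l-1}$.

The coefficients of $\Delta G_l\Delta-\Delta$ have norm at most 4. A coefficient of degree $j<d_l$ of the last term of (3) is a sum of at most $q^2$ products. If $l$ is odd, then $d_l=2d_{l-1}$, so in each product at least one of the two coefficients of $E$ has degree less than $d_{l-1}$. The error is at most $4q^2\epsilon_{l-1}$. If $l$ is even, then $d_l=d_{l-1}$, both coefficients have such a degree, and the error is at most $4q^2\epsilon_{l-1}^2$.

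Now restore $H$. This adds to each coefficient at most $q^2$ terms $M_1^T(\Gamma_l\Gamma_l^T-I)M_2$. The matrices $M_1,M_2$ depend only on the sequence and on the levels below $l$, so they are independent of $\Gamma_l$. Their norms are at most 4, by the inductive hypothesis. Their ranks are at most

$$\dim V_l\le2+2(\rho_{l+1}+\dots+\rho_L)\le4\rho_{l+1}.$$

We use the following bound [6, Theorem II.13]. If $k\le m$ and an $m\times k$ matrix has independent centered Gaussian entries of variance $1/m$, then its singular values are within $(\sqrt k+q)/\sqrt m$ of 1, with probability at least $1-2e^{-q^2/2}$.

Apply it to $\Gamma_l^T$ on the joint column space of $M_1$ and $M_2$. Here $k\le8\rho_{l+1}$ and $m=R\rho_{l+1}$, so the term has norm at most $16\cdot4q^{-30}$. The total effect on a coefficient is at most $64q^{-28}\le\epsilon/2$.

Thus $\epsilon_l\le4q^2\epsilon+\epsilon/2$ for odd $l$, and $\epsilon_l\le100q^6\epsilon^2+\epsilon/2\le\epsilon$ for even $l$. This completes the induction. Since $L$ is even and $d_L=q$, the estimates have the stated accuracy. The Gaussian bound is used at most $(J+1)N^2Lq^3$ times. □

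## 3 The optimization algorithm

We work with the optimality conditions. Let $\mathcal A\subset\mathbb R^n\times\mathbb R^n$ be an affine subspace of dimension $n$. Assume that any two of its directions $(x,s)$ and $(x',s')$ satisfy

$$x^Ts\ge0,\qquad x^Ts'=s^Tx'.\tag{4}$$

We seek a nonnegative $(x,s)\in\mathcal A$ with small gap $x^Ts$. Here a *Newton system* is the problem

$$\text{find }(x,s)\in\mathcal A\ \text{ with }\ Dx+s=v,\tag{5}$$

for a vector $v$ and a positive diagonal matrix $D$. By (4) it has exactly one solution.

The directions of $\mathcal A$ are described by $x-s=Q(x+s)$. By (4), $Q$ is symmetric and $\|Q\|\le1$. Once a point of $\mathcal A$ is known, a product with $Q$ costs one Newton system.

A *scaling* is a map $(x,s)\mapsto(\Lambda x,\Lambda^{-1}s)$ with $\Lambda$ positive diagonal. It preserves (4), the form of (5) and the products $x_is_i$. Let $Q_\Lambda$ be the matrix $Q$ of the scaled problem, and put $\Lambda_\pm=(\Lambda\pm\Lambda^{-1})/2$. Then $Q_\Lambda=(\Lambda_-+\Lambda_+Q)(\Lambda_++\Lambda_-Q)^{-1}$, and so

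$$Q_\Lambda-Q=\big[\Lambda_-+(\Lambda_+-I)Q-Q(\Lambda_+-I)-Q\Lambda_-Q\big](\Lambda_++\Lambda_-Q)^{-1}.\tag{6}$$

Hence $Q_\Lambda-Q$ can be computed from the columns $Qe_i$ with $\Lambda_{ii}\ne1$. Formula (6) also shows that rescaling one index changes the matrix by rank at most 2.

For a positive point of $\mathcal A$, define

$$\mu(x,s)=\frac{x^Ts}{\min_i\sqrt{x_is_i}},\qquad\text{so that}\qquad x^Ts\le\frac{\mu(x,s)^2}{n}.\tag{7}$$

A *cycle* halves $\mu$. It keeps a list of points of $\mathcal A$. Each of them defines a *cut*, which is the following affine function of $p=(a,b)\in\mathbb R^n\times\mathbb R^n$:

$$C_{x,s}(p)=s^Ta+x^Tb-x^Ts=a^Tb-(a-x)^T(b-s).$$

This value does not change if $(x,s)$ and $p$ are scaled together. We define

$$\mathcal P=\Big\{p>0\ \Big|\ \sum_{i=1}^n\sqrt{a_ib_i}\ge\sqrt n,\ \ C_{x,s}(p)\le0\text{ for every listed }(x,s)\Big\}$$

and the strictly convex function

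$$\psi(p)=\sum_{j=1}^{2n}(p_j\log p_j-p_j)-\sum_{i=1}^n\sqrt{a_ib_i}.$$

The cycle adds points to the list until $\mathcal P$ is empty. Its parameters are

$$h=2^{\lfloor\sqrt{\log_2n}/200\rfloor},\qquad\eta=h^{-4},\qquad\tau=h^{-14},\qquad\gamma=h^{-32},\qquad k=h^5,\qquad q=2k.$$

In this section and the next, $n$ exceeds an absolute constant. In particular $h$ is large, $h\ge\log^2n$, and $h^9\le n^{1/4}$.

**Algorithm 3.1: One cycle**

A positive point $(x^0,s^0)\in\mathcal A$ is given. Apply a scaling and multiply all variables by a common positive factor, so that $x^0=s^0$ and $\mu(x^0,s^0)=4\sqrt n$. The list, $\mathcal P$, $\psi$ and $Q$ refer to these coordinates. The list starts with $(x^0,s^0)$.

**Step 1.** *Trial point.* If $\mathcal P$ is empty, return a convex combination $(x,s)$ of the listed points such that

$$x,s\ge0,\qquad x^Ts\le2\sqrt n\,\min_i\sqrt{x_is_i}.\tag{8}$$

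Otherwise, let $p=(a,b)$ minimize $\psi$ on $\mathcal P$.

**Step 2.** *Working set.*

**Step 2.1.** Maintain reference values $\bar p=(\bar a,\bar b)$. At the first iteration set $\bar p_j=\max\{p_j,\tau\}$. Later, *reset* $\bar p_j$ to $\max\{p_j,\tau\}$ whenever the ratio of these two numbers is outside $[1/2,2]$.

**Step 2.2.** Classify each index $i$ by the first rule that applies.

- If $\max\{\bar a_i,\bar b_i\}\le2\tau$, it is *undecided*. Set $\sigma_i=0$ and $\Lambda_{ii}=1$.
- If $\bar a_i\ge\bar b_i$, it is *free*. Set $\sigma_i=1$ and $\Lambda_{ii}=\min\{1,h^2/\bar a_i\}$.
- Otherwise it is *active*. Set $\sigma_i=-1$ and $\Lambda_{ii}=\max\{1,\bar b_i/h^2\}$.

**Step 2.3.** Compute $Qe_i$ for each $i$ that has $\Lambda_{ii}\ne1$ for the first time. Put $S=(1-\eta)\operatorname{diag}(\sigma)$, and advance Algorithm 2.1 to the matrix

$$T=\begin{pmatrix}0&Q_\Lambda\\ S&0\end{pmatrix}.$$

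**Step 3.** *Large gap.* If $a^Tb>h^3$, find $(x,s)\in\mathcal A$ with $b_ix_i+a_is_i=2a_ib_i$ for all $i$, add it to the list, and go to Step 1.

**Step 4.** *Residual.* In this step and the next, use the coordinates scaled by $\Lambda$. Obtain $p^\circ=(a^\circ,b^\circ)$ from $p$ by setting $b_i$ to zero for free $i$ and $a_i$ to zero for active $i$. Write pairs $(x,s)$ as

$$x=a^\circ+\tfrac12(v+y),\qquad s=b^\circ+\tfrac12(v-y).\tag{9}$$

Find the point of $\mathcal A$ with $v=0$, add it to the list, and call its $y$-vector $r$. Then $\mathcal A$ is given by $y=r+Q_\Lambda v$. If $\|r\|>h^2$, go to Step 1.

**Step 5.** *Newton step on the face, and extrapolation.* Find the point of $\mathcal A$ with $v=Sy$, and call its $y$-vector $y_0$. Obtain $g$ from Algorithm 3.2. Find the point of $\mathcal A$ with $v=Sy+g$, add it to the list, and go to Step 1.

The equation $v=Sy+g$ reads $(I-S)(x-a^\circ)+(I+S)(s-b^\circ)=g$, so it is a Newton system. For $g=0$ it nearly imposes $s_i=0$ on free indices and $x_i=0$ on active ones. The vector $g$ accounts for the indices that change their status along the way.

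To define it, put $m=a^\circ-b^\circ$. If $\sigma_i\ne0$, then $m_i$ has sign $\sigma_i$ and $|m_i|>\tau$. Let

$$\varphi_i(y)=\begin{cases}\max\{|y_i|-\tau,0\}&\text{if }\sigma_i=0,\\ |m_i+y_i|-|m_i|&\text{otherwise,}\end{cases}\qquad\quad \nu(y)=(1-\eta)\varphi(y)-Sy.$$

The map $\varphi$ is 1-Lipschitz and $\varphi(0)=0$. Each $\nu_i$ is a 2-Lipschitz function of $y_i$ that vanishes when $|y_i|\le\tau$. Consider the iteration

$$y_{j+1}=r+(1-\eta)Q_\Lambda\varphi(y_j)=r+Q_\Lambda\big(Sy_j+\nu(y_j)\big),\tag{10}$$

started at $y_0$. From now on, subscripts on $y$ and $g$ count iterations. The map in (10) is a contraction with factor $1-\eta$. Call its fixed point $y_*$. Since $\|r\|\le h^2$, we have

$$\|y_j\|\le h^6,\qquad\|y_*\|\le h^6,\qquad\|y_k-y_*\|\le2h^6e^{-h}.\tag{11}$$

In particular, $\nu(y_k)$ has at most $h^{40}$ nonzero entries.

Running (10) up to $y_k$ costs $k$ Newton systems. We simulate it instead. The matrix $K_l=(Q_\Lambda S)^{l-1}Q_\Lambda$ is the upper right block of $T^{2l-1}$. Let $\hat K_l$ be its estimate from Algorithm 2.1, for $1\le l\le k$.

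**Algorithm 3.2: Extrapolation**

**Step 1.** For $j=0,\dots,k$, compute $g_j=\nu\big(y_0+\sum_{l=1}^j\hat K_l\,g_{j-l}\big)$.

**Step 2.** Draw a scalar $\theta$ uniformly from $[1/4,3/4]$. If some entry of $g_k/\gamma+\theta\mathbf 1$ is within $h^{-46}$ of an integer, compute $y_k$ by (10) and replace $g_k$ by $\nu(y_k)$.

**Step 3.** Return $g=\gamma\lfloor g_k/\gamma+\theta\mathbf 1\rfloor$.

**Remark.** Theorem 2.1 requires matrices that do not depend on the sketches. Steps 2 and 3 secure this, because they remove every trace of the estimation errors from $g$.

**Theorem 3.1.** *Algorithm 3.1 is well defined, whatever the estimates $\hat K_l$ are. Every $p\in\mathcal P$ satisfies $\|p\|_1\le4\sqrt n$. If the algorithm stops, its output either has zero gap, or is positive and has $\mu\le\mu(x^0,s^0)/2$.*

*Proof.* The first cut reads $(x^0)^T(a+b)\le\|x^0\|^2$. Hence $\|p\|_1\le\mu(x^0,s^0)=4\sqrt n$.

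If $\mathcal P$ is nonempty, $\psi$ has a minimizer on its closure. At a point with a zero entry, the directional derivative of $\psi$ toward a point of $\mathcal P$ is $-\infty$. So the minimizer belongs to $\mathcal P$. In Step 2.3 we have $\|T\|\le1$, and the differences of consecutive matrices $T$ are known by (6).

Suppose that $\mathcal P$ is empty. The listed cuts then map the convex set $\mathcal C=\{p>0\mid\sum_i\sqrt{a_ib_i}\ge\sqrt n\}$ to a convex set that misses the nonpositive orthant. By separation, some convex combination of the cuts is nonnegative on $\mathcal C$. Let $(x,s)$ be the same combination of the listed points. The gap is convex on $\mathcal A$ by (4), so

$$s^Ta+x^Tb\ge x^Ts\qquad\text{for all }(a,b)\in\mathcal C.$$

Letting one entry of $(a,b)$ tend to infinity gives $x,s\ge0$. Now fix $i$, impose $a_ib_i=n$, and let all other entries tend to zero. The infimum of the left side is $2\sqrt{n\,x_is_i}$. This proves (8), and the last assertion follows from (8). □

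**Theorem 3.2.** *If every entry of every $\hat K_l-K_l$ is at most $\epsilon=h^{-135}$ in absolute value, then Algorithm 3.2 returns*

$$g=\gamma\lfloor\nu(y_k)/\gamma+\theta\mathbf 1\rfloor.\tag{12}$$

*Proof.* Put $\tilde y_j=y_0+\sum_{l=1}^jK_lg_{j-l}$. Since $y_0=r+Q_\Lambda Sy_0$, we have $\tilde y_{j+1}=r+Q_\Lambda(S\tilde y_j+g_j)$. We prove by induction on $j\le k$ that

$$\|\tilde y_j-y_j\|\le8\epsilon h^{56},\qquad\|g_j-\nu(\tilde y_j)\|\le8\epsilon h^{52},\qquad\|g_j\|_1\le h^{27}.$$

Assume these bounds for all smaller indices. The sequence $\tilde y_0,\dots,\tilde y_j$ follows (10) with an error of at most $8\epsilon h^{52}$ per step. The first bound follows by contraction, and it gives $\|\tilde y_j\|\le2h^6$.

The argument of $\nu$ in Step 1 differs from $\tilde y_j$ by at most $\epsilon kh^{27}=\epsilon h^{32}\le\tau/2$ in each entry. So $g_j$ and $\nu(\tilde y_j)$ vanish outside the entries where $\tilde y_j$ exceeds $\tau/2$ in absolute value. There are at most $16h^{40}$ such entries. This gives the second bound, and also $\|g_j\|_1\le4h^{20}(4h^6+1)\le h^{27}$.

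Consequently $\|g_k-\nu(y_k)\|\le\epsilon h^{57}=\gamma h^{-46}$. Either Step 2 replaces $g_k$ by $\nu(y_k)$, or the two vectors have the same rounding. □

## 4 The number of Newton systems

The *exact run* is the run of Algorithm 3.1 in which $g$ is always given by (12). It depends on the numbers $\theta$, but not on the sketches. Let $p^0,p^1,\dots$ be its trial points.

The Bregman distance $B(p',p)=\psi(p')-\psi(p)-\nabla\psi(p)^T(p'-p)$ equals

$$\sum_j\Big(p_j'\log\frac{p'_j}{p_j}-p'_j+p_j\Big)+\frac12\sum_i\sqrt{a_ib_i}\,\Big(\sqrt{a'_i/a_i}-\sqrt{b'_i/b_i}\Big)^2.$$

Each term of the first sum is at least $(\sqrt{p'_j}-\sqrt{p_j})^2$. The sets $\mathcal P$ are convex and nested, so the optimality of $p^t$ gives, for $t'>t$,

$$\psi(p^{t'})-\psi(p^t)\ \ge\ B(p^{t'},p^t)\ \ge\ \big\|\sqrt{p^{t'}}-\sqrt{p^t}\big\|^2.\tag{13}$$

**Theorem 4.1.** *In the exact run, consecutive trial points satisfy $B(p^{t+1},p^t)>h$. The run stops after $J=O(\sqrt n\log n/h)$ iterations.*

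*Proof.* We have $|\psi|=O(\sqrt n\log n)$ on $\mathcal P$, because $\|p\|_1\le4\sqrt n$. So the second assertion follows from the first and (13).

Let $p=p^t$ and $W=a^Tb$, and take any $p'=(a',b')>0$ with $B(p',p)\le h$. We show that a cut added in iteration $t$ is positive at $p'$.

Call a scaling *moderate* if, for every $i$, it sends $a_i$ to at most $\max\{a_i,\sqrt{a_ib_i}\}$ and $b_i$ to at most $\max\{b_i,\sqrt{a_ib_i}\}$. We claim that, after a moderate scaling of $p$ and $p'$,

$$\big\|\sqrt{p'}-\sqrt p\big\|^2\le4h,\qquad\|p'-p\|\le4\sqrt{h\|p\|_\infty}+4h.\tag{14}$$

To see this, fix $i$ and suppose by symmetry that $a_i\ge b_i$ before scaling. The ratios $\alpha=\sqrt{a_i'/a_i}$ and $\beta=\sqrt{b_i'/b_i}$ are unaffected by scaling. In terms of the unscaled $a_i,b_i$, index $i$ contributes at most

$$a_i(\alpha-1)^2+\sqrt{a_ib_i}\,(\beta-1)^2\le3a_i(\alpha-1)^2+2\sqrt{a_ib_i}\,(\alpha-\beta)^2$$

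to the first quantity in (14). This is at most four times its contribution to $B$. The second inequality follows from

$$p'_j-p_j=2\sqrt{p_j}\,\delta_j+\delta_j^2,\qquad\delta=\sqrt{p'}-\sqrt p.\tag{15}$$

We distinguish three cases.

*Case (i): $W>h^3$.* Use the moderate scaling that makes $a=b$. Then $\|p\|_\infty\le\sqrt W$, and (14) gives $\|p'-p\|\le\sqrt W/2$. The point found in Step 3 has the form $(a+d,\,a-d)$. Therefore $C_{x,s}(p)=W+\|d\|^2$ and $\|x\|^2+\|s\|^2=2C_{x,s}(p)$. It follows that

$$C_{x,s}(p')\ge C_{x,s}(p)-\sqrt{2C_{x,s}(p)}\;\|p'-p\|>0.$$

In the other two cases $W\le h^3$, and we use the coordinates scaled by $\Lambda$. Consider a free index. If $\Lambda_{ii}=1$, the reference values give $b_i\le4a_i$ and $a_i,b_i\le2h^2$. If $\Lambda_{ii}<1$, then $h^2/2\le a_i\le2h^2$ and $b_i\le W/a_i\le2h\le a_i$. Active indices are symmetric, and undecided ones have $a_i,b_i\le4\tau$.

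Thus $\Lambda$ is moderate, $\|p\|_\infty\le2h^2$, and $\|p-p^\circ\|^2\le4W$. By (14),

$$\|p'-p^\circ\|\le8h^{3/2}.\tag{16}$$

*Case (ii): $W\le h^3$ and $\|r\|>h^2$.* For the point found in Step 4,

$$C_{x,s}(p')\ge-\big(a'-a^\circ-\tfrac r2\big)^T\big(b'-b^\circ+\tfrac r2\big)\ge\tfrac14\|r\|^2-O\big(h^{3/2}\|r\|+h^3\big)>0.$$

*Case (iii): $W\le h^3$ and $\|r\|\le h^2$.* Put $w=\varphi(y_*)$. Through (9), define $(X,Y)$ by $(v,y)=(w,y_*)$, and define $(x_*,s_*)$ by $(v,y)=((1-\eta)w,y_*)$. We bound the value at $p'$ of $C_{X,Y}$, then of $C_{x_*,s_*}$, and finally of the cut added in Step 5.

If $i$ is free or active, then $X_i$ and $Y_i$ are the positive and negative parts of $(m+y_*)_i$. Such an index contributes $Y_ia'_i+X_ib'_i\ge0$ to $C_{X,Y}(p')$.

Let $\mathcal I$ be the set of undecided indices. For $i\in\mathcal I$, the numbers $X_i-a_i$ and $Y_i-b_i$ are at least $-\tau/2$. Their product is nonpositive, and their absolute values are at most $|(y_*)_i|$. So index $i$ contributes at least

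$$a_ib_i+Y_i(a'_i-a_i)+X_i(b'_i-b_i).$$

Since $a_i,b_i\le4\tau$, we have

$$\Big(\sum_{i\in\mathcal I}Y_i^2a_i\Big)^{1/2}\le2\sqrt\tau\,\big(\sqrt W+\|y_*\|\big)\le\frac4h.$$

Together with $Y_i\ge-\tau/2$, (14) and (15), this gives

$$\sum_{i\in\mathcal I}Y_i(a_i'-a_i)\ge-16h^{-1/2}-2\tau h.$$

The same bound holds for $\sum_{i\in\mathcal I}X_i(b'_i-b_i)$.

Every index outside $\mathcal I$ has an unscaled entry larger than $\tau$, so there are at most $4\sqrt n/\tau$ such indices. By the Cauchy–Schwarz inequality, they contribute at most $(4\sqrt n\,W/\tau)^{1/2}\le\sqrt n/2$ to $\sum_i\sqrt{a_ib_i}$. Hence $\sum_{i\in\mathcal I}\sqrt{a_ib_i}\ge\sqrt n/2$, and so $\sum_{i\in\mathcal I}a_ib_i\ge1/4$. We conclude that

$$C_{X,Y}(p')\ge\tfrac14-O(h^{-1/2}).$$

Next, $x_*=X-\eta w/2$ and $s_*=Y-\eta w/2$. Put $\xi=a'+b'-a^\circ-b^\circ$. Direct expansion and (16) give

$$C_{x_*,s_*}(p')-C_{X,Y}(p')=\frac\eta2\Big[\Big(1-\frac\eta2\Big)\|w\|^2-w^T\xi\Big]\ge-\frac\eta4\|\xi\|^2\ge-\frac{32}h.$$

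Finally, the rounding (12) keeps zero entries at zero and moves the others by at most $\gamma$. With (11), this gives $\|g-\nu(y_*)\|\le2h^{-12}$. The last point $(x,s)$ of Step 5 satisfies

$$y-y_*=(I-Q_\Lambda S)^{-1}Q_\Lambda\big(g-\nu(y_*)\big),$$

so it is within $O(h^{-8})$ of $(x_*,s_*)$. Since $\|p'-(x_*,s_*)\|=O(h^6)$, the two cuts differ at $p'$ by $O(h^{-2})$. Therefore $C_{x,s}(p')\ge1/4-O(h^{-1/2})>0$. □

The next result limits the number of changes in the working set.

**Theorem 4.2.** *In the exact run, the values assigned in all the resets add up to $O(\sqrt n\log^3n)$.*

*Proof.* Suppose that $\bar p_j$ is assigned at iteration $t$ and is next reset at iteration $t'$, to the value $\kappa$. The two values differ by a factor larger than 2, so

$$\Big(\sqrt{p_j^{t'}}-\sqrt{p_j^t}\Big)^2\ge(1-2^{-1/2})^2\kappa\ge\kappa/12.$$

We use the dyadic argument of Rademacher and Menshov. Split $[t,t']$ into $O(\log n)$ dyadic intervals. By the Cauchy–Schwarz inequality, $\kappa$ is at most $O(\log n)$ times the sum of the squared increments of $\sqrt{p_j}$ over them. For fixed $j$, different resets use different dyadic intervals.

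By (13), the squared increments over all $j$ and all dyadic intervals of one length add up to $O(\sqrt n\log n)$. There are $O(\log n)$ lengths. □

**Theorem 4.3.** *There is an absolute constant $C_1$ such that, with probability at least $1/2$, Algorithm 3.1 stops after at most $C_1\sqrt n\log n/h$ Newton systems.*

*Proof.* Draw the numbers $\theta$ in advance, one for each iteration. They determine the exact run and its matrices $T$. Apply Theorem 2.1 to this sequence, with $N=2n$. Since $q\ge\log^2n$, all its estimates have error at most $q^{-27}\le h^{-135}$ with probability at least $3/4$. On this event, Theorem 3.2 and induction on the iterations show that the actual run coincides with the exact run. We count the systems of that run.

*Steps 3 to 5 of Algorithm 3.1.* Apart from Algorithm 3.2, they use at most three systems per iteration. By Theorem 4.1 the total is $O(\sqrt n\log n/h)$.

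*Columns of $Q$.* A column is needed only when a reference value exceeds $h^2$. Initially there are at most $4\sqrt n/h^2$ such values. By Theorem 4.2, resets create $O(\sqrt n\log^3n/h^2)$ more. This is $O(\sqrt n\log n/h)$.

*Sketches.* By Theorem 4.2 there are $O(\sqrt n\log^3n/\tau)$ resets, and each changes $T$ by rank at most 3. Hence $U=O(h^{14}\sqrt n\log^3n)$, and $LqU/R=O(\sqrt n/h)$. Moreover,

$$\log_2\big(LqR^{2L}\big)\le250\log_2^2q\le9000\log_2^2h\le\tfrac14\log_2n.$$

Each product with $T$ costs one system. By Theorem 2.1, the sketches use $O(\sqrt n/h+n^{1/4})$ systems.

*Step 2 of Algorithm 3.2.* It runs (10) only if some entry of $\nu(y_k)/\gamma+\theta\mathbf 1$ is within $2h^{-46}$ of an integer. A zero entry of $\nu(y_k)$ cannot cause this, and there are at most $h^{40}$ other entries. In the exact run, $y_k$ is independent of the current $\theta$, so this event has conditional probability at most $8h^{-6}$. Its expected cost is at most $8/h$ systems per iteration. By Markov's inequality, its total cost is $O(\sqrt n\log n/h^2)$ with probability at least $3/4$.

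Both events hold with probability at least $1/2$. □

## 5 Box-constrained, linear and quadratic programs

Recall $\mathcal N(n)$ from (2). In this section $n$ is arbitrary, $0<\varepsilon<1$, and the constants in $O(\cdot)$ are absolute. As before, the Newton systems and the auxiliary computations are exact.

**Theorem 5.1.** *Let $\mathcal A$ satisfy (4) and be accessible only through (5). Let a positive point $(x^0,s^0)\in\mathcal A$ be given, and put*

$$\omega=\frac{(x^0)^Ts^0}{n\min_ix^0_is^0_i}.$$

*A randomized method returns a nonnegative $(x,s)\in\mathcal A$ with $x^Ts\le\varepsilon\,(x^0)^Ts^0$. Its output is always correct, and its expected number of Newton systems is $O\big(\mathcal N(n)\log(2\omega/\varepsilon)\big)$.*

*Proof.* If $n$ is below the constant required in Section 3, then $n$ systems determine $\mathcal A$, and no more are needed.

Otherwise, run Algorithm 3.1, and restart it with new random numbers whenever it exceeds the budget of Theorem 4.3. The expected number of attempts is at most 2. Repeat from the output, stopping if the gap is zero.

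By Theorem 3.1 and (7), the gap after $j$ cycles is at most $4^{-j}\omega\,(x^0)^Ts^0$. So $O(\log(2\omega/\varepsilon))$ cycles suffice. The expected cost of each is

$$O\big(\sqrt n\log n/h\big)=O\big(\mathcal N(n)/\log n\big).\tag{17}$$

This proves the theorem. □

Consider now the program

$$\text{Minimize }\tfrac12x^TAx+c^Tx\quad\text{subject to}\quad Mx=d,\ \ x\ge0,$$

with $A$ symmetric positive semidefinite. Take

$$\mathcal A=\{(x,s)\mid Mx=d,\ \ s-Ax-c\in\operatorname{range}M^T\}.$$

Its directions satisfy $x^Ts'=x^TAx'$, so (4) holds. System (5) is the usual primal-dual Newton system, and $x^Ts$ is the duality gap. Theorem 5.1 therefore gives the bound (2) from any strictly feasible start with $\omega=O(1)$. The case $A=0$ is linear programming.

For a box, no starting point has to be supplied.

**Theorem 5.2.** *Consider problem (1), with $A$ symmetric positive semidefinite and finite bounds. A randomized method always returns $z\in\Omega$ with*

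$$f(z)-\min_\Omega f\le\varepsilon\,\big(\max_\Omega f-\min_\Omega f\big).$$

*It uses one gradient evaluation and an expected number $O\big(\mathcal N(n)\log(2/\varepsilon)\big)$ of systems with matrices $A+D$, where $D$ is positive diagonal. It has no other access to $A$.*

*Proof.* A translation and a diagonal change of variables give $\Omega=[-1,1]^n$ and preserve the form of the systems. The new vector $c$ is obtained from the gradient at the center of the box. If $c=0$, the center is optimal. Otherwise, define

$$\mathcal A=\big\{(x,s)\ \big|\ x=(\mathbf 1+z,\,\mathbf 1-z),\ \ s=(s_1,s_2),\ \ s_1-s_2=Az+c\big\}.$$

This subspace has $2n$ pairs and dimension $2n$. Its directions satisfy $x^Ts'=z^TAz'$, so (4) holds. With $D=\operatorname{diag}(D_1,D_2)$ and $v=(v_1,v_2)$, system (5) reduces to

$$(A+D_1+D_2)z=v_1-v_2-c-(D_1-D_2)\mathbf 1.$$

Let $z_*$ solve (1). At a nonnegative point of $\mathcal A$, convexity gives

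$$f(z)-f(z_*)\le(s_1-s_2)^T(z-z_*)\le x^Ts.$$

Start from $z=0$, $s_1=\|c\|_\infty\mathbf 1+c/2$ and $s_2=\|c\|_\infty\mathbf 1-c/2$. Then $\omega\le2$ and the gap is $2n\|c\|_\infty$. By convexity,

$$\max_\Omega f-\min_\Omega f\ge\max_\Omega f-f(0)\ge\|c\|_\infty .$$

So it suffices to apply Theorem 5.1 with accuracy $\varepsilon/(2n)$. This takes $O(\log(2n/\varepsilon))$ cycles, and (17) absorbs the additional factor $\log n$. □

## 6 Final remarks

The design principle of [3] is that one Newton step should change many constraints. Theorem 5.2 shows that, for convex quadratics, this principle can lower the worst-case number of Newton systems below the path-following bound, provided that the changes are predicted from sketches. In particular, no lower bound of the form $\sqrt n/\log^{O(1)}n$ for halving the gap can hold for all randomized methods that use Newton systems as a black box.

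The algorithm is not meant for computation. Its gain appears only for extremely large $n$, and we have not optimized the constants. Besides polynomially many arithmetic operations, each iteration minimizes $\psi$ subject to positivity, one concave inequality and $o(\sqrt n)$ cuts. Each cycle ends with the convex feasibility problem (8).

The exponent $1/2$ itself is not improved. The factor $2^{-c\sqrt{\log n}}$ arises because Algorithm 2.1 has order $\log h$ levels, each larger than the next by a power of $h$. A tracking procedure with the same amortized cost and an initial cost polynomial in $q$ would give a bound $n^{1/2-\delta}$ by the argument of Section 4. We do not know whether one exists. It would also be useful to combine the method with the weights of [10], so that $n$ is replaced by the rank, and to treat objectives that are not quadratic.
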